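# The Price of Robustness in Multi-Armed Bandits with Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that hands out tasks would like its workers to compete on quality, and it needs a fallback in case they do not act rationally. Esmaeili, Shin, and Slivkins model this as a bandit problem whose arms can change their rewards at a linear cost, each up to a private maximum level. Their algorithm earns the second-highest level per round in an equilibrium, and the mean of the best honest arm under any behavior. We determine how far the first guarantee can be improved and what this costs in the second.

Fix any number $k\ge2$ of arms, and allow the algorithm to fall $\delta\in[0,1]$ per round short of the honest benchmark. We show that it can guarantee, in an asymptotic ex-post equilibrium, the second-highest level plus an $\alpha$ fraction of the gap to the highest if and only if
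$$\alpha\le\min\{1/2,\ 2\sqrt\delta-\delta\}.$$
Thus the second price is the optimal guarantee for fully robust algorithms, while $\delta=0.086$ already buys the average of the top two levels. The optimal algorithm is a version of UCB with a ceiling on the total loss of each arm.

## 1 Introduction

In an online labor market, a platform (the principal) repeatedly picks a worker (an agent) for a task. Workers like being picked and dislike effort, so the allocation of future tasks is what induces good work. Esmaeili, Shin, and Slivkins (2025), henceforth ESS, ask for two things from such an allocation. It should be *performance incentivizing*, meaning that revenue is high at equilibrium. It should also be *robust*, meaning that under any behavior it earns as much as the best honest worker would provide.

When abilities are private, their algorithm SP+SAMF is robust and earns the second-highest performance level at equilibrium. This looks like the end of the matter, since the second price is the usual benchmark for strategic arms and is optimal in a closely related model. Robustness would then be free.

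In this paper we show that robustness has a cost, and we compute it. A robust algorithm must give nearly all tasks to a worker who steadily beats the others by a small margin, because that worker might be honest. An excellent worker can imitate this behavior and keep the surplus. The principal can make the imitation less attractive by passing some tasks to the runner-up whenever the leader's margin is small. If the leader really is honest, the damage is the product of two small quantities: the margin and the diverted share. The imitator loses in proportion to their sum. Giving up $\delta$ of robustness therefore buys revenue of order $\sqrt\delta$.

We turn this idea into a bandit algorithm and prove matching impossibility results, in the model of ESS with linear effort costs. As an example, let the top two levels be $0.9$ and $0.6$. SP+SAMF earns $0.6$ per round at equilibrium. Our algorithm earns more than $0.71$, and its fallback guarantee is lower by only $0.01$.

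## 2 Related Work

The closest work is ESS. Their Theorem 6.2 gives the two guarantees of SP+SAMF, without a matching limit on revenue. We borrow their three phases (bidding, bandit, reward) and their way of analyzing UCB (Auer, Cesa-Bianchi, and Fischer 2002) at an arm's last pull. Our truncation of rewards at the bid plays the role of their blocking rule. Our honest arms reach a target mean without absorbing rewards, as theirs do.

Braverman et al. (2019) study arms that keep part of their rewards. They obtain the second-highest mean and show that it cannot be beaten in the worst case (Lemma 4.3 of the arXiv version). Ben Yahmed, Calauzènes, and Perchet (2024) improve the regret against this benchmark under debt-free reporting. That limit does not transfer to the model of ESS, where every pull is known to be worth at least 1 to the arm and a performance level cannot be overstated. Both Ben Yahmed et al. and ESS observe that the best arm need only narrowly outperform the second. The case $\delta=0$ of our Theorem 4.2 formalizes their observation.

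Other papers let arms inflate their feedback (Feng, Parkes, and Xu 2020) or misreport their features (Kleine Buening et al. 2024; Li and Zhong 2026). These concern misleading a learner, rather than real effort.

Our setting is also related to mechanism design with partial verification (Green and Laffont 1986). Guo and Shmaya (2023) study one agent who can hide projects. Their optimal mechanism accepts good projects and rations the others so that the agent's payoff is constant. Our ceiling has the same two-tier form, but here it is set by competition and enforced online against arbitrary behavior. Dividing work between suppliers is studied in procurement (Anton and Yao 1989). Superlinear gains from relaxing a different constraint, incentive compatibility, appear in Balseiro, Besbes, and Castro (2024).

## 3 Model, Objectives, and Main Results

### 3.1 Model Details

We use the model of ESS, with a constant number $k\ge2$ of arms and a known horizon $n$.

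**Reward Modification:** Arm $i$ has a performance level $M_i\in(0,1]$ and a distribution $\mathcal D_i$ on $[0,M_i]$ with mean $\mu_i$. When pulled, it privately draws a fresh raw reward $r\sim\mathcal D_i$ and delivers a reward $\tilde r\in[0,M_i]$ of its choice. Its effort is $\tilde r-r$. We write $M$ and $m$ for the highest and second-highest levels ($M_{\text{top}}$ and $M_{\text{top-1}}$ in ESS). If the top level is shared, then $m=M$.

**Utility:** With $T_i(n)$ pulls and total effort $C_i(n)$, arm $i$ has utility $u_i=\mathbb E[T_i(n)]-\mathbb E[C_i(n)]$. Each pull contributes between 0 and 2. The revenue $P(n,S)$ under a strategy profile $S$ is the expected total delivered reward.

**Honest Agents:** At least one arm is honest. An honest arm never uses negative effort, and it delivers $M_i$ in a pull in which it is asked to report its level. We call the other arms *strategic*. The largest mean of an honest arm is $\mu^*_{\mathcal H}$.

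**Information:** The *type* of an arm consists of $\mathcal D_i$, $M_i$ and whether it is honest. An *instance* is a list of types and does not depend on $n$. The principal knows only $k$ and $n$. Arms see their own histories and the principal's messages. Our impossibility results allow the principal to randomize, send any messages and skip rounds.

### 3.2 Mechanism Design Objective and Equilibria

Strategies may depend on $n$. A profile is an *$\varepsilon$-equilibrium* if no arm gains more than $\varepsilon$ from a deviation that its type permits. ESS use *asymptotic equilibria*, in which no deviation multiplies an arm's utility by more than $1+o(1)$. Utilities are at most $2n$, so these are $o(n)$-equilibria. We prove impossibility under the weaker notion, and our algorithm meets the stronger one.

**Definition 3.1 (Guarantee).** An algorithm *guarantees* a function $G$ if one can assign to each arm a strategy, depending on its own type but not on the other types, so that on every instance the resulting profile $S$ is an $o(n)$-equilibrium and
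$$P(n,S)\ge G(M,m)\,n-o(n).$$

This is an ex-post notion. It is the sense in which SP+SAMF guarantees $G(M,m)=m$. Here and below, $o(n)$ terms may depend on the instance.

### 3.3 Robustness Objective

**Definition 3.2 ($\delta$-Robustness).** For $\delta\in[0,1]$, an algorithm is *$\delta$-robust* if $P(n,S)\ge(\mu^*_{\mathcal H}-\delta)n-o(n)$ on every instance and for every profile $S$.

The objective of ESS is $0$-robustness. Every algorithm is $1$-robust.

### 3.4 Main Results

Two functions describe the answer. With $z_+=\max\{z,0\}$, let
$$\rho_\delta(p)=\max\Big\{\frac p2,\ (\sqrt p-\sqrt\delta)_+^2\Big\},\qquad F_w(M,m)=\min\Big\{1-w,\ \ m+w\,\frac{M-m}{1-M}\Big\}.$$
The second term of $F_w$ is $+\infty$ when $M=1$. One can think of $w$ as the utility per round left to a top arm of mean zero.

- **Limits of Robust Mechanisms:** In Section 4 we show that, if a top arm is strategic, every $o(n)$-equilibrium of a $\delta$-robust algorithm earns at most $m+O(\sqrt\delta)$ per round.
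- **Limits from Private Information:** In Section 5 we show that, for each $m\in(0,1)$, every guarantee lies below some curve $F_w(\cdot,m)$. If the algorithm is $\delta$-robust and guarantees at least the second price, then $w\ge\rho_\delta(1-m)$.
- **A Matching Algorithm:** In Section 6 we give a $\delta$-robust algorithm that guarantees $F_w$ with $w=\rho_\delta(1-m)$, for all $m$ at once.
- **The Exact Tradeoff:** In Section 7 we derive the threshold $\min\{1/2,2\sqrt\delta-\delta\}$. We also treat the regime in which $\delta$ vanishes with $n$.

All proofs are in Appendix A.

## 4 Limits of a Robust Bandit Mechanism

A robust algorithm cannot turn away an arm that looks honest and beats its rivals. This gives a strategic top arm a utility that it can always secure.

**Lemma 4.1.** *Let arm 1 be strategic, let all other levels be at most $m$, and let $x\in(m,M_1]$. Fix $n$ and strategies $S_{-1}$ of the other arms. Suppose that the algorithm earns at least $(x-d)n$ against $S_{-1}$ when arm 1 is replaced by an honest arm with level $x$ and constant raw reward $x$. Then, by always delivering $x$, arm 1 obtains utility at least*
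$$(1+\mu_1-x)\Big(1-\frac d{x-m}\Big)n.$$

Optimizing over $x$ produces the square root. The resulting bound covers every equilibrium, including those in which the arms know each other's types.

**Theorem 4.2.** *Consider a $\delta$-robust algorithm and an instance in which arm 1 is strategic and has the top level. Let $a=1+\mu_1-m$ and assume $\delta\le a$. Every $o(n)$-equilibrium $S$ satisfies*
$$P(n,S)\le\big(m+2\sqrt{\delta a}-\delta\big)n+o(n).$$

At $\delta=0$, no robust algorithm improves the linear term in the revenue of SP+SAMF on any such instance.

## 5 Private-Information Setting: Limits of Any Mechanism

A second constraint applies even without robustness. An arm can imitate any arm of a lower level, so its equilibrium utility must be nondecreasing in its level. Leaving little utility to excellent arms therefore forces the principal to give few pulls to merely good ones.

**Theorem 5.1.** *Suppose that a $\delta$-robust algorithm guarantees $G$. Fix $m\in(0,1)$ and put $y=1-m$. There is a number $w$ with $(\sqrt y-\sqrt\delta)_+^2\le w\le y$ such that*
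$$G(M,m)\le F_w(M,m)\qquad\text{for all }M\in[m,1].$$
*If $G(m,m)\ge m$, then $w$ can be taken to satisfy $w\ge\rho_\delta(y)$.*

**Interpretation of the two terms of $\rho_\delta$.** The term $(\sqrt y-\sqrt\delta)_+^2$ is what the top arm gets by imitating an honest arm slightly above the runner-up. The term $y/2$ is what it gets by pretending to be tied with the runner-up.

## 6 A Matching Mechanism: UCB with a Loss Ceiling

Fix $\delta$ and write $\rho=\rho_\delta$. This is an increasing bijection of $[0,\infty)$. Call $1-\tilde r$ the loss of a pull. UCB keeps pulling an arm while its *average* loss is below a price $p$ set by its competitors. Our algorithm also requires its *total* loss to be below $\rho(p)$ times the length of the phase.

> **Algorithm 1: SP+Cap**, with parameters $\delta\in[0,1]$ and an integer $0\le B\le n/(2k)$.
>
> **(1) Bidding phase.** Pull each arm once and ask it to report its level. Its reward is its bid $b_i$. Announce the second-highest bid $b'$.
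>
> **(2) Main phase,** of $N=n-k-kB$ rounds. When arm $i$ delivers $\tilde r$, record the loss $1-\min\{\tilde r,b_i\}$. Let $\Lambda_i(s)$ be the sum of its first $s$ recorded losses, minus $\sqrt{2s\ln n}$. After $s$ pulls in this phase, its index is
> $$J_i(s)=\begin{cases}-\infty&s=0,\\ \Lambda_i(s)/s& s\ge1,\ \Lambda_i(s)\le0,\\ \max\{\Lambda_i(s)/s,\ \rho^{-1}(\Lambda_i(s)/N)\}& s\ge1,\ \Lambda_i(s)>0.\end{cases}$$
> In each round pull an arm of smallest index, breaking ties in a fixed order.
>
> **(3) Reward phase.** Announce this phase and pull each arm $B$ times.

For $\delta=0$, the main phase is UCB on the truncated rewards. For $\delta>0$, the ceiling may take pulls away from the best honest arm. The next theorem bounds the damage.

**Theorem 6.1.** *For $n>2k$, on every instance and for every profile $S$, SP+Cap earns*
$$P(n,S)\ge(\mu^*_{\mathcal H}-\delta)n-k\big(B+2+\sqrt{2n\ln n}\big)-1.$$

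We now describe the equilibrium $S^{\text{Cap}}$. Let $\eta=(\ln n/n)^{1/3}$ and $\ell^*=\rho(1-b')-\eta$.

1. Each arm bids $M_i$.
2. In the main phase, arm $i$ *coasts* if $M_i>b'$ and $M_i>1-\ell^*$.
   - An arm that does not coast always delivers $M_i$.
   - A strategic arm that coasts always delivers $1-\ell^*$.
   - An honest arm that coasts delivers $r+\lambda(M_i-r)$, where $\lambda\in[0,1]$ is the least value for which the mean is at least $1-\ell^*$.
3. In the reward phase, strategic arms deliver 0 and honest arms use no effort.

Each strategy uses only the arm's own type and the announced bid.

**Theorem 6.2.** *On every instance, for large $n$, the profile $S^{\mathrm{Cap}}$ is an $O(\eta n)$-equilibrium of SP+Cap, and*
$$P(n,S^{\mathrm{Cap}})\ge F_{\rho_\delta(1-m)}(M,m)\,n-O(\eta n+B).$$
*The constants and the threshold on $n$ depend only on $k$ and the levels. For $B=\lceil n^{3/4}\rceil$, the profile is an asymptotic equilibrium.*

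For fixed $\delta>0$ and this choice of $B$, the revenue per round is strictly above the second price on every instance with a unique top arm.

**Proof sketch.** The runner-up sets the price $p\approx1-m$. The top arm's utility is its total loss plus $\mu_1$ per pull. Its total loss is capped, so it does best to spread that loss over as many pulls as possible, which means performing well. Any remaining pulls go to the runner-up. The danger is that the runner-up now lowers its performance to raise the price, or that the top arm prefers to come second. Both deviations fail because $\rho(p)/p$ is nondecreasing and at least $1/2$.

## 7 The Exact Tradeoff

Combining Sections 5 and 6 gives our main theorem.

**Theorem 7.1.** *For $k\ge2$ and $\alpha,\delta\in[0,1]$, the following are equivalent.*

1. *Some $\delta$-robust algorithm guarantees $\alpha M+(1-\alpha)m$.*
2. *Some $\delta$-robust algorithm guarantees $\alpha M$.*
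3. $\alpha\le\min\{1/2,\ 2\sqrt\delta-\delta\}$.

The value $\alpha=1/2$ is reached at $\delta=(1-1/\sqrt2)^2<0.086$. The optimality of SP+Cap also extends beyond linear guarantees.

**Theorem 7.2.** *Fix $m\in(0,1)$ and a function $g$ on $[m,1]$ with $g(m)\ge m$. Some $\delta$-robust algorithm has a guarantee $G$ with $G(\cdot,m)\ge g$ if and only if $g\le F_w(\cdot,m)$ for some $w\in[\rho_\delta(1-m),\,1-m]$.*

*Moreover, let $\delta>0$ and $w=\rho_\delta(1-m)$. If any algorithm, robust or not, has a guarantee with $G(\cdot,m)\ge F_w(\cdot,m)$, then equality holds on all of $[m,1]$.*

Finally, the square-root law persists among fully robust algorithms, in the second-order term. Say that an algorithm has *robustness regret* $R(n)$ if, for large $n$, it earns at least $\mu^*_{\mathcal H}n-R(n)$ on all instances and profiles.

**Theorem 7.3.** *Let $R=o(n)$ and $R/\sqrt{n\ln n}\to\infty$. Consider any instance whose unique top arm, arm 1, is strategic.*

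1. *Under any algorithm with robustness regret $R$, every $o(\sqrt{Rn})$-equilibrium earns at most $mn+(2+o(1))\sqrt{(1+\mu_1-m)Rn}$.*
2. *With parameters depending only on $k$, $n$ and $R$, SP+Cap has robustness regret $R$ and an $o(\sqrt{Rn})$-equilibrium that earns at least $mn+(2-o(1))\sqrt{(1-m)Rn}$.*

**Scope.** Like the private-information result of ESS, Theorem 6.2 exhibits one equilibrium and does not exclude worse ones. Theorems 7.1 and 7.2 concern guarantees that depend only on the top two levels, so they are worst-case over reward distributions. When $\mu_1>0$, the two surpluses in Theorem 7.3 agree in order but not in the constant.

## References

Anton, J. J.; and Yao, D. A. 1989. Split awards, procurement, and innovation. *RAND Journal of Economics*, 20(4).

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47.

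Balseiro, S. R.; Besbes, O.; and Castro, F. 2024. Mechanism design under approximate incentive compatibility. *Operations Research*, 72(1).

Ben Yahmed, A.; Calauzènes, C.; and Perchet, V. 2024. Strategic multi-armed bandit problems under debt-free reporting. In *NeurIPS*. arXiv:2501.16018.

Braverman, M.; Mao, J.; Schneider, J.; and Weinberg, S. M. 2019. Multi-armed bandit problems with strategic arms. In *COLT*. arXiv:1706.09060.

Esmaeili, S. A.; Shin, S.; and Slivkins, A. 2025. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. In *AAAI*. arXiv:2312.07929.

Feng, Z.; Parkes, D.; and Xu, H. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*.

Green, J. R.; and Laffont, J.-J. 1986. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53(3).

Guo, Y.; and Shmaya, E. 2023. Regret-minimizing project choice. *Econometrica*, 91(5). arXiv:2309.00214.

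Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kleine Buening, T.; Saha, A.; Dimitrakakis, C.; and Xu, H. 2024. Strategic linear contextual bandits. arXiv:2406.00551.

Li, X.; and Zhong, Z. 2026. MESHA: Mechanism-enforced sequential halving for strategic linear bandits. arXiv:2607.14706.

## Appendix A. Omitted Proofs

The decision to pull an arm precedes the draw of its raw reward. Hence the expected sum of arm $i$'s raw rewards, over the horizon or over one phase, is $\mu_i$ times its expected number of pulls there. In particular,
$$u_i=(1+\mu_i)\,\mathbb E[T_i(n)]-\mathbb E[\text{total reward delivered by }i].\tag{1}$$

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** The honest replacement delivers $x$ in every pull. Let $qn$ be its expected number of pulls. Every other round yields at most $m$, so $x-d\le qx+(1-q)m$. This gives $q\ge1-d/(x-m)$.

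If arm 1 always delivers $x$, the observations of the principal and of the other arms have the same law as with the replacement. Arm 1 therefore also gets $qn$ expected pulls. By (1), its utility is $(1+\mu_1-x)qn$. ∎

**Proof of Theorem 4.2.** By (1) and $m\le1+\mu_1$,
$$P(n,S)\le(1+\mu_1)\mathbb E[T_1(n)]-u_1+m\big(n-\mathbb E[T_1(n)]\big)\le(m+a)n-u_1.\tag{2}$$
If $M\le m+\sqrt{\delta a}$, the theorem follows from $P\le Mn$ and $\delta\le\sqrt{\delta a}$.

Otherwise fix $x\in(m+\sqrt{\delta a},M]$. By $\delta$-robustness, Lemma 4.1 applies with $d=\delta+o(1)$. Since $S$ is an $o(n)$-equilibrium,
$$\liminf_n \frac{u_1}n\ge(1+\mu_1-x)\Big(1-\frac\delta{x-m}\Big).$$
Letting $x$ decrease to $m+\sqrt{\delta a}$ gives
$$\liminf_n \frac{u_1}n\ge(\sqrt a-\sqrt\delta)^2\qquad\text{whenever }M>m+\sqrt{\delta a}.\tag{3}$$
Substituting (3) in (2) completes the proof. ∎

### A.2 Proof of Theorem 5.1

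Fix strategies that witness the guarantee. In all instances below, every raw reward is 0. In the instance $I$, all arms are honest, arms 1 and 2 have level $m$, and any other arms have level $m/2$.

We first choose an arm and a set of horizons. Suppose that $G(m,m)\ge m$. On $I$ the revenue is then $mn-o(n)$, so arms 1 and 2 together get $n-o(n)$ expected pulls. Each such pull gives the arm utility at least $y$. Hence one of them, say arm 1, has utility at least $yn/2-o(n)$ along an infinite set $\mathcal N$ of horizons. If $G(m,m)<m$, take arm 1 and let $\mathcal N$ contain all horizons.

For $M\in[m,1]$, let $I(M)$ be $I$ with arm 1 replaced by a strategic arm of level $M$. The other arms use the same strategies in all these instances. Let $U(M)$ be the limit inferior of $u_1/n$ on $I(M)$ along $\mathcal N$.

**Claim A.1.** *The function $U$ is nonnegative and nondecreasing. If $G(m,m)\ge m$, then $U\ge y/2$. If $\delta<y$, then $U(M)\ge(\sqrt y-\sqrt\delta)^2$ for $M>m+\sqrt{\delta y}$.*

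*Proof.* A strategic arm of level $M$ can play the strategy assigned to any lower level. It can also play the strategy of arm 1 in $I$. In each case it gets exactly the utility of the type it imitates, and imitation gains at most $o(n)$. This proves the first two statements. The third is (3) with $a=y$. ∎

**Claim A.2.** $G(M,m)\le F_{U(M)}(M,m)$.

*Proof.* On $I(M)$, put $q=\mathbb E[T_1(n)]/n$ and $v=u_1/n$. By (2), $P/n\le1-v$. Each pull gives arm 1 at least $1-M$, so $q(1-M)\le v$. For $M<1$ this yields
$$P/n\le m+q(M-m)\le m+v\,\frac{M-m}{1-M}.$$
Now pass to a subsequence along which $v\to U(M)$. ∎

Define
$$w=\sup\{t\in[0,y]:\ U(1-t)\ge t\}.$$
By monotonicity, the set is an interval containing 0. Fix $M\in[m,1]$.

**Case $1-M<w$.** For all $t\in(1-M,w)$ we have $U(M)\ge U(1-t)\ge t$. So $U(M)\ge w$, and Claim A.2 gives $G(M,m)\le1-w=F_w(M,m)$.

**Case $1-M>w$.** For all $t\in(w,1-M)$ we have $U(M)\le U(1-t)<t$. So $U(M)\le w$, and Claim A.2 gives $G(M,m)\le m+w\frac{M-m}{1-M}=F_w(M,m)$.

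**Case $1-M=w$.** Here $F_w(M,m)=M$, which bounds every reward.

It remains to bound $w$ from below. Suppose $\delta<y$ and $0\le t<(\sqrt y-\sqrt\delta)^2$. Then
$$1-t>m+2\sqrt{\delta y}-\delta\ge m+\sqrt{\delta y},$$
so $U(1-t)\ge t$ by Claim A.1. Hence $w\ge(\sqrt y-\sqrt\delta)_+^2$, a bound that is trivial when $\delta\ge y$. If $G(m,m)\ge m$, then $t=y/2$ belongs to the set, so also $w\ge y/2$. ∎

### A.3 The Price and the Proof of Theorem 6.1

The following properties are immediate from the formula for $\rho$.

- **(R1)** For $p>0$, the ratio $\rho(p)/p=\max\{1/2,(1-\sqrt{\delta/p})_+^2\}$ is nondecreasing and lies in $[1/2,1]$.
- **(R2)** $\rho$ is strictly increasing and 1-Lipschitz.
- **(R3)** $(\sqrt p-\sqrt{\rho(p)})^2\le\delta$.

From now on, $T_i$ and $L_i$ denote the number of pulls and the total recorded loss of arm $i$ in the main phase. The *price* $p$ of a run is the largest index that any arm has at the moment it is pulled, or 0 if that value is negative. Put
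$$\xi=1+\sqrt{2n\ln n},\qquad D=1+\frac{2\ln n}{\eta^2}=1+2\eta n.$$
Both are $O(\eta n)$.

**Lemma A.3.** *The following hold in every run.*

*(a) Every arm has $L_i\le\min\{pT_i,\ N\rho(p)\}+\xi$.*

*(b) If all losses of arm $i$ are at least $z$ and $T_i>D$, then $p>z-\eta$.*

*(c) If $0\le\ell<p$ and $\Lambda_j(s)\le\ell s$ for all $s\le T_j$, then $\ell>0$ and $T_j\ge N\rho(p)/\ell>N/2$.*

*(d) If all losses of arm $j$ equal $z$ and all losses of arm $i$ are at least $z$, then $T_i\le T_j+1$.*

*Proof.* (a) This is trivial if $T_i\le1$. Otherwise the last pull of $i$ shows that $J_i(T_i-1)\le p$. Therefore $\Lambda_i(T_i-1)\le\min\{pT_i,N\rho(p)\}$. Adding back the confidence term and the last loss costs at most $\xi$.

(b) We have $p\ge J_i(T_i-1)\ge z-\sqrt{2\ln n/(T_i-1)}>z-\eta$.

(c) Since $p>0$, the smallest index equals $p$ in some round. So $J_j(s)\ge p$ for some $1\le s\le T_j$. As $\Lambda_j(s)/s\le\ell<p$, we must have $\rho^{-1}(\Lambda_j(s)/N)\ge p$. Hence
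$$\ell T_j\ge\Lambda_j(s)\ge N\rho(p)\ge Np/2>N\ell/2.$$

(d) Let $f(s)$ be the index of an arm after $s$ losses equal to $z$. The quantity $z-\sqrt{2\ln n/s}$ is strictly increasing in $s$. Once it is positive, so is its product with $s$. Thus $f$ is strictly increasing. For fixed $s$, the index is nondecreasing in the total loss. If $T_i\ge1$, comparing the two indices at the last pull of $i$ gives $f(T_i-1)\le J_i(T_i-1)\le f(T_j)$. ∎

**Proof of Theorem 6.1.** Let $h$ be an honest arm of mean $\mu^*_{\mathcal H}$, and put $\ell=1-\mu^*_{\mathcal H}$. This arm bids $M_h$ and never lowers a reward, so each of its recorded losses is at most $1-r$. By Theorem B.1, with probability at least $1-n^{-3}$ we have $\Lambda_h(s)\le\ell s$ for all $s\le T_h$. Assume this event.

If $p\le\ell$, then $\sum_iL_i\le\ell N+k\xi$ by (a).

If $p>\ell$, we use $L_h\le\ell T_h+\xi$, apply (a) to the other arms, and apply (c) to $h$:
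$$\sum_iL_i\le\ell N+(p-\ell)(N-T_h)+k\xi\le\ell N+N(p-\ell)\Big(1-\frac{\rho(p)}\ell\Big)+k\xi.$$
By the AM–GM inequality and (R3),
$$(p-\ell)\Big(1-\frac{\rho(p)}\ell\Big)=p+\rho(p)-\Big(\ell+\frac{p\rho(p)}\ell\Big)\le\big(\sqrt p-\sqrt{\rho(p)}\big)^2\le\delta.$$

In both cases the main phase earns at least $N-\sum_iL_i\ge(\mu^*_{\mathcal H}-\delta)N-k\xi$. The excluded event costs at most 1 in expectation, and $n-N=k(B+1)$. ∎

### A.4 Proof of Theorem 6.2

Put $y_i=1-M_i$ and label the arms so that $y_1\le y_2\le\dots\le y_k$. Whatever arm $i$ does, its losses are at least $y_i$. Let $w=\rho(y_2)$, so that $y_2/2\le w\le y_2$. Let $\kappa_i$ be the number of arms with level $M_i$. We take $n$ large enough that $\eta$ is below every positive difference of levels, and below $y_2/4$ if $y_2>0$. The labels (a)–(d) refer to Lemma A.3.

Define target shares $q_i$ as follows.

- If $y_1=y_2$, each top arm has $q_i=1/\kappa_i$.
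- If $y_1<y_2$, then $q_1=w/\max\{w,y_1\}$, and each arm with $y_i=y_2$ has $q_i=(1-q_1)/\kappa_i$.
- All remaining arms have $q_i=0$.

The target utility of a unique top arm is $V_1=w+\mu_1q_1$. For every other arm it is $V_i=(y_i+\mu_i)q_i$.

We first show that a coasting arm shuts out its rivals.

**Lemma A.4.** *Fix the bids, and suppose that arm $j$ follows $S^{\mathrm{Cap}}$ and coasts. With probability at least $1-n^{-3}$, every other arm has $T_i\le D$, whatever its strategy.*

*Proof.* The losses of $j$ are i.i.d. with mean at most $\ell^*$, and $\ell^*>0$. By Theorem B.1, with the stated probability $\Lambda_j(s)\le\ell^*s$ for all $s\le T_j$.

Every other arm bid at most $b'$, so its losses are at least $z=1-b'$. If one of them has $T_i>D$, then (b) gives $p>z-\eta\ge\ell^*$. By (R2), $\rho(p)>\rho(z)-\eta=\ell^*$. Now (c) gives $T_j>N$, which is impossible. ∎

The next inequality says that raising the price does not pay.

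**Claim A.5.** *If $0<z\le z'\le p$ and $\mu\ge0$, then*
$$(p+\mu)\Big(1-\frac{\rho(p)}z\Big)_+\le(z'+\mu)\Big(1-\frac{\rho(z')}z\Big)_+.$$

*Proof.* Let $\theta=\rho(z')/z'$. By (R1), $\theta\ge1/2$ and $\rho(p)\ge\theta p$. The functions $t(1-\theta t/z)$ and $1-\theta t/z$ are both nonincreasing for $t\ge z/(2\theta)$, and $z/(2\theta)\le z'$. Compare their positive parts at $t=p$ and $t=z'$. ∎

**Lemma A.6.** *Suppose that every arm $j\ne i$ bids $M_j$ and delivers $M_j$ throughout the main phase. Then in every run,*
$$L_i+\mu_iT_i\le V_iN+O(\eta n).$$

*Proof.* Applying (c) to the rivals of $i$, with $\ell=y_j$, gives:

$(*)$ At most one rival has $y_j<p$. Such a rival has $y_j>0$ and $T_j\ge N\rho(p)/y_j$.

**Case 1: $i$ is a top arm and $p\le y_2$.** If the top level is shared, then (d) gives $T_i\le N/\kappa_i+1$ and (a) gives $L_i\le y_iT_i+\xi$. These imply the bound.

If $i=1$ is the unique top arm, then (a) gives $L_1\le wN+\xi$. When $y_1\le w$, we have $T_1\le N=q_1N$. When $y_1>w$, we have $T_1\le L_1/y_1\le q_1N+\xi/w$. The bound follows, since $w\ge y_2/2>0$.

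**Case 2: $i$ is a top arm and $p>y_2$.** The best rival has loss $y_2$. By $(*)$, $T_i\le N(1-\rho(p)/y_2)$. Using (a), Claim A.5 with $z=z'=y_2$, and (R1),
$$L_i+\mu_iT_i\le(p+\mu_i)T_i+\xi\le\frac{y_2+\mu_i}2N+\xi.$$
If the top level is shared, then $(*)$ forces $\kappa_i=2$, and the right side is $V_iN+\xi$. If it is not shared, then $w\ge y_2/2$ and $q_1\ge w/y_2\ge1/2$, so the right side is at most $V_1N+\xi$.

**Case 3: $i$ is not a top arm.** If $T_i\le D$, the left side is at most $2D$. So assume $T_i>D$. Then (b) gives $p>y_i-\eta>y_1$. If $y_i>y_2$, we also get $p>y_2$, and arms 1 and 2 contradict $(*)$. Hence $y_i=y_2$. By $(*)$, $y_1>0$ and $T_1\ge N\rho(p)/y_1$.

Suppose that $p\le y_2$. By (R2), $T_1\ge N(w-\eta)/y_1\ge q_1N-O(\eta n)$. By (d),
$$T_i\le(N-T_1)/\kappa_i+1\le q_iN+O(\eta n).$$
Together with $L_i\le y_2T_i+\xi$, this gives the bound.

Suppose instead that $p>y_2$. Then $(*)$ forces $\kappa_i=1$. By (a) and Claim A.5 with $z=y_1$ and $z'=y_2$,
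$$L_i+\mu_iT_i\le(p+\mu_i)\Big(1-\frac{\rho(p)}{y_1}\Big)N+\xi\le(y_2+\mu_i)\Big(1-\frac w{y_1}\Big)_+N+\xi=V_iN+\xi.\qquad∎$$

We now show that the targets are met when nobody deviates.

**Lemma A.7.** *Under $S^{\mathrm{Cap}}$, the main phase earns at least $F_w(M,m)N-O(\eta n)$ in expectation. Each arm either has expected utility at least $V_iN-O(\eta n)$ in this phase, or is honest and has expected utility at least $N-O(\eta n)$ in it.*

*Proof.* Here $b'=m$ and $\ell^*=w-\eta$.

**Case 1: arm 1 coasts.** Then $y_1<w-\eta$, so $q_1=1$. All other arms have $V_i=0$, and their utilities are nonnegative. By Lemma A.4, $\mathbb E[T_1]\ge N-O(\eta n)$. Each pull of arm 1 delivers at least $1-w$ in expectation, which gives the revenue bound.

If the delivered mean equals $1-\ell^*$, each pull gives arm 1 expected utility $w-\eta+\mu_1=V_1-\eta$. Otherwise arm 1 is honest with $\lambda=0$, and each pull gives it utility 1.

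**Case 2: no arm coasts.** Every arm has constant loss $y_i$. Applying (c) to arms 1 and 2 shows that $p\le y_2$. By (b), arms with $y_i>y_2$ have $T_i\le D$. By (d), the pull counts of arms with equal levels differ by at most 1. If $y_1=y_2$, it follows that $T_i=q_iN\pm O(\eta n)$ for all $i$, and both claims hold.

Now let $y_1<y_2$. Since arm 1 does not coast, $y_1\ge w-\eta\ge y_2/4$. By (a), $y_1T_1\le wN+\xi$. Together with $T_1\le N$, this gives $T_1\le q_1N+O(\eta n)$.

For the reverse bound, if all other arms have at most $D$ pulls, then $T_1\ge N-kD$. Otherwise (b) gives $p>y_2-\eta>y_1$, and (c) gives $T_1\ge N(w-\eta)/y_1$. So again $T_i=q_iN\pm O(\eta n)$ for all $i$.

Each pull gives arm $i$ expected utility $y_i+\mu_i$, and $y_1q_1=\min\{y_1,w\}\ge w-\eta$. This proves the utility claim. The revenue is $(m+q_1(M-m))N-O(\eta n)$. The coefficient equals the second term of $F_w(M,m)$ if $y_1\ge w$, and equals $M>1-w$ otherwise. ∎

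**Completing the proof.** The revenue bound follows from Lemma A.7. For the equilibrium claim, let arm $i$ deviate. It gains at most 2 in the bidding phase. It gains nothing in the reward phase, where it gets $B$ pulls regardless and already uses the least effort allowed.

In the main phase, a pull gives it $1-\tilde r+r$, which is at most the recorded loss plus $r$. Its expected utility there is therefore at most $\mathbb E[L_i+\mu_iT_i]$. Condition on the bids.

- If a rival coasts, this expectation is $O(\eta n)$ by Lemma A.4.
- If no rival coasts, it is at most $V_iN+O(\eta n)$ by Lemma A.6.

In addition, an honest arm never gets more than $N$ in the main phase. Comparing with Lemma A.7, the gain from any deviation is $O(\eta n)$.

Finally, every arm has utility at least $B$ under $S^{\text{Cap}}$. For $B=\lceil n^{3/4}\rceil$, a deviation therefore multiplies utility by at most $1+O(\eta n/B)=1+o(1)$. ∎

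### A.5 Proofs for Section 7

By Theorems 6.1 and 6.2, SP+Cap with $B=\lceil n^{3/4}\rceil$ is $\delta$-robust and guarantees $F_{\rho_\delta(1-m)}(M,m)$.

**Proof of Theorem 7.1.** Statement 1 clearly implies statement 2.

Assume statement 2. Fix $\epsilon\in(0,1)$ and apply Theorem 5.1 with $m=\epsilon^2$. At $M=1$ it gives $\alpha\le1-w$. At $M=\epsilon$ it gives $\alpha\epsilon\le\epsilon^2+w\epsilon$, that is, $\alpha\le\epsilon+w$. Therefore
$$2\alpha\le1+\epsilon\qquad\text{and}\qquad\alpha\le1-\big(\sqrt{1-\epsilon^2}-\sqrt\delta\big)_+^2.$$
Letting $\epsilon\to0$ gives statement 3.

Assume statement 3 and use SP+Cap. If $m=1$, it guarantees 1. Otherwise let $y=1-m$ and $\theta=\rho_\delta(y)/y$. By (R1),
$$\alpha\le1/2\le\theta\le\rho_\delta(1)\le1-\alpha.$$
Since $y\ge M-m$ and $y\ge1-M$,
$$F_{\theta y}(M,m)-m=\min\Big\{(1-\theta)y,\ \theta y\,\frac{M-m}{1-M}\Big\}\ge\min\{1-\theta,\theta\}(M-m)\ge\alpha(M-m).\qquad∎$$

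**Proof of Theorem 7.2.** Necessity is Theorem 5.1. For sufficiency, note that $\rho_{\delta'}(1-m)$ is continuous in $\delta'$ and equals $1-m$ at $\delta'=0$. Each $w$ in the stated interval therefore equals $\rho_{\delta'}(1-m)$ for some $\delta'\le\delta$. Use SP+Cap with parameter $\delta'$.

For the last statement, Theorem 5.1 with robustness parameter 1 gives a $w'$ such that
$$F_w(\cdot,m)\le G(\cdot,m)\le F_{w'}(\cdot,m).$$
At $M=1$ this gives $w'\le w$. Since $\delta>0$, we have $w<1-m$, so we can also take $M\in(m,1-w)$. There $F_w$ equals its second term, which forces $w'\ge w$. ∎

**Proof of Theorem 7.3.** For part 1, put $a=1+\mu_1-m>0$, $d=R/n$ and $x=m+\sqrt{da}$. For large $n$ we have $x\le M$. Lemma 4.1 and the equilibrium condition give
$$u_1\ge(\sqrt a-\sqrt d)^2n-o(\sqrt{Rn}).$$
The claim now follows from (2).

For part 2, take $B=0$ and $\delta=(R-k(\xi+1)-1)/n=(1-o(1))R/n$. Theorem 6.1 gives robustness regret $R$. Since $\delta\to0$ and $M>m$, for large $n$ we have
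$$\rho_\delta(1-m)=(\sqrt{1-m}-\sqrt\delta)^2>1-M.$$
The constants in Theorem 6.2 do not depend on $\delta$. That theorem therefore gives an $O(\eta n)$-equilibrium with revenue at least
$$\big(m+2\sqrt{\delta(1-m)}-\delta\big)n-O(\eta n).$$
Both $\delta n$ and $\eta n=n^{2/3}(\ln n)^{1/3}$ are $o(\sqrt{Rn})$. ∎

## Appendix B. Useful Theorems

**Theorem B.1 (Hoeffding 1963).** *If $X_1,X_2,\dots$ are i.i.d. in $[0,1]$ with mean at most $\ell$, then for $t>0$,*
$$\Pr(X_1+\dots+X_s>\ell s+t)\le e^{-2t^2/s}.$$
*In particular, by a union bound, with probability at least $1-n^{-3}$ we have $X_1+\dots+X_s-\sqrt{2s\ln n}\le\ell s$ for all $s\le n$.*
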